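# Feedback in Prioritized Skyline Elicitation: A Complexity Trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Prioritized skyline* (p-skyline) relations refine the skyline relation by letting some attributes be more important than others. Mindolin and Chomicki showed that such a relation can be elicited in polynomial time from superior examples, and that inferior examples make the problem NP-complete. They left other types of feedback open.

We classify every finite set of feedback types. A type is an arbitrary condition on how a fixed number of distinct tuples dominate one another, and the attribute preferences are known total orders. For n attributes, elicitation is polynomial, or has complexity 2^Θ(n), or has complexity 2^Θ(n log n), the cost of trying all p-skyline relations. The lower bounds assume the Exponential Time Hypothesis and persist when attribute importance may be any partial order. Explicit closure conditions separate the three cases.

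We also consider finite sets of conditions on a fixed number of distinct attributes. We give three explicit classes for which consistency is polynomial, and show that it is NP-complete outside them.

## 1 Introduction

A preference query is useful only if the system knows the user's preferences. Preferences within an attribute are usually easy to obtain, but the relative importance of attributes is not. In the *p-skyline framework* of Mindolin and Chomicki [15], importance is a series-parallel order on the attributes, called a *p-graph*, and it is inferred from feedback.

**Example 1.** A customer wants a cheap, light laptop with a long battery life.

| | price | weight | battery |
|---|---|---|---|
| t₁ | 900 | 1.4 | 10 |
| t₂ | 700 | 1.4 | 8 |
| t₃ | 900 | 1.1 | 8 |

She prefers t₁ to t₂, so *battery* is more important than *price*. She finds t₁ and t₃ incomparable, so neither of *battery* and *weight* is more important than the other. Two p-skyline relations fit. In the larger one, *weight* is also more important than *price*.

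The feedback in [15] consists of *superior* examples, which must be undominated, and *inferior* examples, which must be dominated by a superior one. An interface could equally collect comparisons, rankings, reports of incomparability, or Boolean combinations of these. The conclusion of [15] proposes to study other types of feedback and the corresponding classes of attribute constraints. Here we treat all types of bounded size at once.

Our main result (Theorem 1) concerns finite sets of feedback types on tuples. Under the Exponential Time Hypothesis (ETH), there are exactly three levels of difficulty.

- Elicitation is polynomial if all the feedback only forbids dominance, or if it all amounts to comparisons under a lexicographic order.
- Otherwise, if the feedback has a certain exchange property, the complexity is 2^Θ(n).
- In all other cases it is 2^Θ(n log n), so exhaustive search is optimal up to the constant in the exponent.

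The last level includes the two types of Example 1 used together. The same lower bound holds for the original problem of [15].

Our second result (Theorem 2) concerns statements that each involve a bounded number of attributes. This covers direct statements about importance, and feedback on tuples that differ in few attributes. Here a further tractable class appears, in which importance may be both required and forbidden. We give an algorithm for it and show that, unless P = NP, our list of tractable classes is complete.

Section 2 fixes notation. Sections 3 and 4 treat feedback on tuples and constraints on attributes. Sections 5 and 6 discuss related and future work. All proofs are in the Appendix.

## 2 Basic notations

### 2.1 Orders

All orders are strict, and [k] = {1,…,k}. A total order is written as a sequence, best element first. An *interval* of it is a set of consecutive elements. We write X+x for X ∪ {x}.

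For a partial order Γ on attributes, a→b means that a is more important than b. Ch(L) is the set of all b such that a→b for some a ∈ L.

### 2.2 Syntax trees

A *tree* is a rooted binary tree whose leaves are distinct attributes and whose internal nodes are labeled ⊗ (Pareto accumulation) or & (prioritized accumulation). The order of children matters only at &-nodes.

The *p-graph* Γ(T) has an edge a→b iff the least common ancestor of a and b is an &-node with a below its first child. Reassociating equal operators does not change Γ(T).

The *restriction* T|A is obtained by deleting the leaves outside A and suppressing nodes left with one child. Its p-graph is the subgraph of Γ(T) induced by A.

### 2.3 Preference relations

There are n attributes, each with an infinite domain and a known total preference order. For a partial order Γ on the attributes, let t ≻_Γ t′ iff t ≠ t′ and t is better in every attribute that is Γ-maximal among those where the tuples differ. Equivalently, ≻_Γ is the intersection of the lexicographic orders given by the linear extensions of Γ. In particular, it grows with Γ.

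The *p-skyline relations* are the relations ≻_Γ for p-graphs Γ [15, Theorem 5]. Their containment coincides with containment of p-graphs [15, Theorem 4].

## 3 Elicitation from feedback on tuples

### 3.1 Feedback types

**Definition 1 (Feedback type).** A *feedback type* of arity k is a nonempty set F of partial orders on [k]. A *statement* F(t₁,…,t_k) consists of a type and k distinct tuples. An order Γ *satisfies* it if {(i,j) : t_i ≻_Γ t_j} ∈ F.

Let 𝓕 be a fixed finite set of feedback types.

**Problem FEEDBACK(𝓕).** *Given n attributes and a set of statements with types in 𝓕, decide whether some p-graph satisfies all the statements.*

We write s for the size of the input, and Λ(F) for the set of total orders in F.

**Definition 2 (Closure properties).** A type F is

- *negative* if every partial order contained in a member of F is in F;
- *linear* if every linear extension of a member of F is in F;
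- *convex* if it is linear and Λ(F) is the set of all linear extensions of one partial order;
- *exchangeable* if it is linear and, whenever σ, τ ∈ Λ(F) have a common interval I, rearranging I within σ as it is arranged in τ gives a member of Λ(F).

A convex type is exchangeable, because the rearranged order agrees on each pair with σ or with τ.

**Example 2.**

- "t₁ is not dominated by t₂" and "t₁ and t₂ are incomparable" are negative but not linear.
- "t₁ ≻ t₂", a complete ranking, and "t₁ dominates all the others" are convex but not negative.
- "The ranking is 1234 or 2413" is exchangeable, since the two rankings share no nontrivial interval. It is not convex.
- "t₁ is dominated by t₂ or by t₃" is linear but not exchangeable. Take σ = 213, τ = 312 and I = {1,2}.

### 3.2 Complexity of elicitation

ETH implies that satisfiability of 3CNF formulas with N variables cannot be decided in time 2^o(N). By sparsification [8] and the usual splitting of variables, this remains true with at most three literals per clause and at most three occurrences per variable.

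**Theorem 1 (Feedback trichotomy).** *Let 𝓕 be a finite set of feedback types.*

1. *If all types are negative, or all types are convex, then FEEDBACK(𝓕) is solvable in polynomial time.*
2. *Otherwise, if all types are exchangeable, it is NP-complete and solvable in time 2ⁿ·s^O(1). Under ETH it is not solvable in time 2^o(n)·s^O(1).*
3. *Otherwise, it is NP-complete and solvable in time 2^O(n log n)·s^O(1). Under ETH it is not solvable in time 2^o(n log n)·s^O(1).*

*A maximal satisfying p-graph, if there is one, can be constructed within each upper bound. The hardness results hold even for distinguishing instances satisfied by a p-graph from instances satisfied by no partial order on the attributes.*

Thus dropping the series-parallel restriction does not remove the hardness. The proof also applies to DF-PSKYLINE, the problem of [15] with superior and inferior examples.

**Corollary 1.** *Under ETH, DF-PSKYLINE is not solvable in time 2^o(n log n)·s^O(1), even with a single superior example.*

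## 4 Elicitation from constraints on attributes

### 4.1 Constraint types

Theorem 1 lets the tuples of a statement differ in any number of attributes. The picture is finer when each statement concerns only a few.

**Definition 3 (Constraint type).** A *constraint type* of arity k is a nonempty set R of p-graphs on [k]. A *constraint* applies R to k distinct attributes, its *scope*. A p-graph satisfies the constraint if the subgraph induced on the scope belongs to R. A tree satisfies it if its p-graph does.

Let 𝓛 be a fixed finite set of constraint types.

**Problem CONSTRAINTS(𝓛).** *Given attributes and constraints with types in 𝓛, decide whether some p-graph satisfies all the constraints.*

**Definition 4 (Serializable type).** R is *serializable* if, for every tree T with Γ(T) ∈ R, ordering the children of the ⊗-nodes in any way and relabeling these nodes & gives a member of R.

R is *prefix-closed* if, for all total orders σ, τ ∈ R, every prefix of σ followed by the remaining elements in the order τ is in R. *Suffix-closed* is defined symmetrically.

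**Definition 5 (Split).** A *split* is an expression X∘Y, where X and Y are disjoint nonempty sets and ∘ is ⊗ or &. A tree *satisfies* it if some ∘-node has X below one child and Y below the other, in this order when ∘ is &.

The *node splits* of a tree are the splits formed by the full leaf sets of the two children of a node. R *admits* a split if some tree with p-graph in R satisfies it. R is *split-closed* if Γ(T) ∈ R for every tree T on [k] all of whose node splits are admitted by R.

**Example 3.** Every type of arity two is split-closed. So are "the induced p-graph is connected" and "the induced p-graph is disconnected", since both depend only on the label of the root.

The type "x is not more important than both y and z" is not split-closed. It admits x & y, and it admits {x,y} & z through the order yxz. Yet it excludes (x & y) & z.

### 4.2 Complexity of consistency

For split-closed types, a solution can be built from the root down without backtracking.

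```
Algorithm 1  build(S)
1  if |S| = 1, return the leaf S
2  for ∘ in {⊗, &}:
3     form a digraph on S with an arc (x,y) whenever some constraint,
      with a scope Z containing x and y, admits no split X∘Y
      such that X ∪ Y = S ∩ Z, x ∈ X and y ∈ Y
4     if the digraph is not strongly connected:
5        X := a strong component with no outgoing arc
6        return build(X) ∘ build(S − X)
7  stop and report that there is no solution
```

**Theorem 2 (Tractable constraints).** *Let 𝓛 be a finite set of constraint types. CONSTRAINTS(𝓛) is solvable in polynomial time if one of the following holds:*

- *(a) every type contains the edgeless graph;*
- *(b) every type is serializable, and either all are prefix-closed or all are suffix-closed;*
- *(c) every type is split-closed.*

*Otherwise it is NP-complete. In cases (b) and (c), a maximal solution can also be constructed in polynomial time.*

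**Example 4.** Suppose 𝓛 contains both "x→y" and "not x→y". The first rules out (a), and the second rules out (b). So, unless P = NP, Algorithm 1 solves every tractable language of this kind. Adding the three-attribute type of Example 3 already gives NP-completeness.

## 5 Related work

### 5.1 Prioritized preferences and their elicitation

The accumulation operators are due to Kießling [10]. Andréka, Ryan and Schobbens [2] studied preferences combined along arbitrary priority graphs. Meneghetti et al. [14] addressed the evaluation of p-skyline queries.

Superior and inferior examples were introduced by Jiang et al. [9]. The work closest to ours is [15]. The two polynomial cases of Theorem 1 use known methods: minimal extensions [15], and the greedy construction of a lexicographic order, as in Schmitt and Martignon [17]. The theorem shows that there are no further polynomial cases unless P = NP, and determines the complexity of the rest under ETH.

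### 5.2 Constraints on orders and trees

Complexity dichotomies are known for linear orders [4], for arbitrary partial orders [12], and for binary trees without node labels [3]. They do not cover series-parallel orders, nor statements on unboundedly many attributes. We use [4] in the serializable case of Theorem 2.

Habib et al. [7] solved the series-parallel sandwich problem, in which single edges are required or forbidden. Algorithm 1 generalizes this, in the top-down style of Aho et al. [1] and Bodirsky, Jonsson and Pham [3]. Lemma 7 and the symmetry argument of Lemma 8 are finite versions of standard arguments about canonical functions and cores; see [12, 16].

### 5.3 Exact exponential complexity

Lokshtanov, Marx and Saurabh [13] developed 2^Ω(n log n) lower bounds. We use one of their problems, and their idea of packing logarithmically many bits into one choice. Kim and Gonçalves [11] found a gap between 2ⁿ and 2^Θ(n log n) for maximizing the number of satisfied ordering constraints, depending on their arity.

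## 6 Conclusion and future work

We classified p-skyline elicitation for all finite sets of feedback types on tuples, and consistency for all finite sets of constraint types on attributes.

Several questions remain. First, in case (a) of Theorem 2 the skyline relation is always a solution, but we do not classify the complexity of finding a maximal one. Second, we assumed that attribute preferences are known total orders. Finally, we required every statement to hold, and it would be useful to know which feedback types tolerate a few errors.

## Appendix: Proofs

Both problems are in NP, since a tree is a certificate.

### A.1 Feedback on tuples

We specify a statement by saying how certain attributes *rank* its tuples. Each statement gets its own tuples, and all other attributes are constant on them. Two facts follow from Section 2.3.

- **(F1)** If the specified attributes rank the tuples totally, then ≻_Γ orders the tuples by the intersection of the rankings of the Γ-maximal specified attributes.
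- **(F2)** If all types are linear, every linear extension of a satisfying partial order Γ is satisfying. So only total orders of the attributes need to be considered, and these are maximal p-graphs.

Theorem 1 rests on four lemmas.

**Lemma 1.** *The upper bounds of Theorem 1 hold, including the construction of a maximal solution.*

**Proof.** *Negative types.* Every p-graph contained in a solution is a solution. Test the edgeless graph, and then pass to a satisfying minimal extension as long as one exists. The minimal extensions of a p-graph can be listed in polynomial time [15, Theorem 7, Corollaries 2 and 3]. There are at most n² steps, and the result is maximal.

*Convex types.* On total orders, each statement is a conjunction of comparisons t ≻ t′. Repeatedly append an unused attribute that contradicts no comparison still undecided. Moving such an attribute to the front of the remaining part of a solution preserves the solution. So the procedure succeeds whenever a solution exists.

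*Exchangeable types.* We use dynamic programming over subsets, as in [6]. A sequence of attributes ranks the tuples of each statement lexicographically, with ties. Call the sequence *viable* if, for every statement, the ties can be broken to give a member of Λ(F). Starting from the empty sequence, store for each attribute set one viable ordering that arises by appending an attribute to a stored ordering, if there is one.

Suppose πμ is a solution and π′ is a viable ordering of the attributes of π. For each statement, π and π′ have the same classes of tied tuples. These classes are intervals both in the ranking given by πμ and in a member of Λ(F) that refines the ranking given by π′. Exchanging the classes one at a time shows that π′μ is a solution. By induction, every prefix set of a solution receives a stored ordering. Conversely, a viable ordering of all attributes is a solution.

*General types.* Try all 2^O(n log n) trees and keep a solution with the most edges. ∎

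**Lemma 2.** *If all types are linear and some type F is not convex, then FEEDBACK(𝓕) is NP-hard, and under ETH it is not solvable in time 2^o(n)·s^O(1).*

**Proof.** Let P be the intersection of the orders in Λ(F). The linear extensions of P are connected by swaps of adjacent elements, and not all of them lie in Λ(F). So some σ ∈ Λ(F) has p immediately before q, where (p,q) ∉ P and swapping the two leaves Λ(F). As (p,q) ∉ P, some τ ∈ Λ(F) has q before p.

Let attribute x rank by σ with p and q tied, let y rank by τ, and let z rank by σ. A total order violates this statement exactly when x→y→z. So we can forbid any given order of three attributes.

To express "a→b implies c→d" for distinct a, b, c, d, take a new attribute w and forbid the orders abw, dwb and wdc. Then a→b forces in turn w→b, w→d and c→d. Conversely, if c→d, put w before a, b, c, d. If b→a, put it after them.

Take a 3CNF formula, repeating literals so that each clause has three. Represent each variable by the order of its own pair of attributes. For each clause take new attributes p₀, p₁, p₂, and require p_h→p_{h+1 mod 3} if the h-th literal is false. This can be met iff some literal is true. The number of attributes is linear in the size of the formula. ∎

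**Lemma 3.** *If all types are linear and some type F is not exchangeable, then under ETH, FEEDBACK(𝓕) is not solvable in time 2^o(n log n)·s^O(1).*

**Proof.** Let σ, τ and I violate exchangeability, and let λ ∉ Λ(F) be the rearranged order. Two kinds of statements are available.

- **(S1)** For disjoint L and R, "the first attribute of L ∪ R is in L". Let the attributes of L rank by σ and those of R by λ.
- **(S2)** Suppose a and b both precede c and d. Let a rank by σ with I tied, b by τ with I tied, c by σ, and d by τ. This statement fails if a→b and d→c. It holds if a→b and c→d are both true or both false.

*A matrix problem.* Take a formula with N variables, at most three literals per clause, and at most three occurrences per variable. Let K be least such that K²ℓ > 18N, where ℓ = ⌊log₂K⌋. Then K² log K = Θ(N). We may assume that K ≤ N.

Distribute the variables evenly among K rows, so that each row has at most 6N/K occurrences. We assign the clauses to K columns. An occurrence then belongs to the cell given by the row of its variable and the column of its clause.

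Call a cell *full* if it has at least ℓ occurrences. A row has at most 6N/(Kℓ) < K/3 full cells. So each clause in turn can be put in a column where none of its cells is full. In the end, every cell has at most ℓ+2 occurrences, and their truth values can be encoded by one element of ℤ_q, where q = 4K.

Let Row_i ⊆ (ℤ_q)^K consist of the vectors encoding values that are consistent for each variable of row i. Let Col_j consist of the vectors encoding values that satisfy the clauses of column j. The formula is satisfiable iff some K×K matrix has its i-th row in Row_i and its j-th column in Col_j, for all i and j.

*The instance.* A *code* for a value v in cell (i,j) is a subset of ℤ_q of size 2·min(i,j) with sum v.

The first block of attributes consists of r₁,…,r_K and of a(d,x) for |d| < K and x ∈ ℤ_q. The second block consists of c₁,…,c_K and of corresponding attributes b(d,x). Thus n = O(K²). For a total order of the attributes, put

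U_ij = {x : a(j−i,x)→r_i},  V_ij = {x : c_j→b(j−i,x)}.

We impose four requirements.

1. The first block precedes the second. This uses (S1).
2. U_ij ⊆ V_ij for all i and j. This uses (S2) on a(j−i,x), r_i, c_j, b(j−i,x), for each x.
3. For each i, there is a vector in Row_i such that each U_ij contains a code for its j-th entry.
4. For each j, there is a vector in Col_j such that each V_ij is contained in a code for its i-th entry.

Requirement 3 is a property of the set B of a-attributes that follow r_i, and it is preserved when B shrinks. It is therefore expressed by the statements "the first attribute of B+r_i is in B", one for each B lacking the property. Requirement 4 is expressed in the same way, using the b-attributes that follow c_j. The instance is built in time 2^O(K²) = 2^o(N).

*From an order to a matrix.* In each cell, the code from requirement 3 is contained in the code from requirement 4. They have equal size, so they are equal. Hence the chosen rows and columns form one matrix.

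*From a matrix to an order.* Along each diagonal we choose nested codes for the entries, adding two new elements at each cell. This requires distinct unused x and y with a prescribed sum. At most 2K−2 elements are already used, so at most 2(2K−2)+2 < q choices of x are excluded.

Order the first block with r₁→…→r_K, and the second with c_K→…→c₁. If x first enters the codes of diagonal d at cell (i,j), place a(d,x) in the gap just before r_i and b(d,x) in the gap just after c_j. If it never enters, place a(d,x) at the end of its block and b(d,x) at the start of its block.

Now U_ij and V_ij both equal the chosen code. So every statement holds, including those of kind (S2).

An algorithm with the stated running time would thus decide the formula in time 2^o(N). ∎

**Lemma 4.** *Suppose some type F⁺ is not negative and some type F⁻ is not linear. Then it is NP-hard to distinguish instances satisfied by a p-graph from instances satisfied by no partial order. Under ETH this cannot be done in time 2^o(n log n)·s^O(1).*

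**Proof.** *The base system.* Given a graph on [k]×[k], ask for an independent set with one vertex in each row. This problem is NP-hard, since it contains graph coloring. Under ETH it is not solvable in time 2^o(k log k) [13].

Take v = 4k attributes a_j, a′_j, b_i, b′_i, with the conditions:

- b_i ∈ Ch({a₁,…,a_k}) and b′_i ∈ Ch({a′₁,…,a′_k}), for each i;
- {b_i, b′_h} ⊄ Ch({a_j, a′_l}) whenever (i,j) and (h,l) are adjacent, or i = h and j ≠ l.

If a partial order satisfies these conditions, choosing for each b_i some a_j above it gives an independent set. Conversely, an independent set {(i,j(i))} gives the solution with edges a_{j(i)}→b_i and a′_{j(i)}→b′_i. This is a disjoint union of stars, hence a p-graph.

*Expressing the conditions.* If P ⊊ Q are partial orders, some covering pair of Q is not in P, and deleting it leaves a partial order. Hence, for each of the two types, there are partial orders P and Q = P ∪ {(p,q)} such that

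- for F⁺: Q ∈ F⁺ and P ∉ F⁺;
- for F⁻: P ∈ F⁻ and Q ∉ F⁻.

Since (p,q) is a covering pair of Q, some linear extension λ of Q has p immediately before q.

Let m be the factorial of the larger arity. Given L, R and a set A of m further attributes, form a statement as follows. The attributes of A rank by all the linear extensions of Q, with repetitions. Those of L rank by λ, and those of R by λ with p and q swapped.

Suppose each attribute of A is incomparable with all other attributes of A ∪ L ∪ R. By (F1), the tuples are then ordered by Q if R ⊆ Ch(L), and by P otherwise. So F⁺ expresses R ⊆ Ch(L), and F⁻ expresses its negation.

*Guards.* Some P₀ ∈ F⁻ has a linear extension λ₀ ∉ F⁻. Let one attribute rank by λ₀, and let m others rank by all the linear extensions of P₀. This *guard* holds if the m+1 attributes are pairwise incomparable. It fails if the first is above all the others.

*The instance.* Take m² disjoint copies of the base system, and a *pool* of m³v + m² further attributes. A *unit* is a copy or a single pool attribute. Add all guards on attributes from m+1 different units. Express each condition of each copy once for every m-subset A of the pool. The instance has polynomial size, and n = O(k).

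If the graph has the required independent set, use the stars in each copy and no other edges. This p-graph satisfies all statements.

Conversely, let a partial order satisfy all statements. By the guards, each attribute is above members of at most m−1 other units. So at least m² pool attributes are below no attribute of any copy. Among these, at least m are maximal, since each has fewer than m of the others below it. Let A consist of m maximal ones.

The attributes of A are above members of at most m(m−1) copies. So some copy is entirely incomparable with A, and that copy satisfies the base system. ∎

**Proof of Theorem 1.** Lemma 1 gives the upper bounds, and Lemma 2 gives the hardness in case 2. In case 3, some type is not negative. If some type is not linear, Lemma 4 applies. Otherwise all types are linear and one is not exchangeable, hence not convex, so Lemmas 2 and 3 apply. For linear types, the claim about arbitrary partial orders follows from (F2). ∎

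**Proof of Corollary 1.** We realize the base system of Lemma 4 as in the proof of [15, Theorem 8]. Larger values are better, and the superior example is the zero tuple. For a condition R ⊆ Ch(L), add an inferior tuple with −1 on L and 1 on R. For R ⊄ Ch(L), add an unlabeled tuple with 1 on L and −1 on R. All other values are zero. ∎

### A.2 Constraints on attributes

We first treat the split-closed and the serializable languages.

**Lemma 5.** *In case (c), Algorithm 1 is correct, and a maximal solution can be found in polynomial time.*

**Proof.** Fix a constraint with scope Z, a set S₀ ⊆ Z, and an operator ∘. Let 𝒟 consist of ∅, S₀, and all X ⊂ S₀ such that X∘(S₀−X) is admitted. We claim that 𝒟 is closed under union and intersection.

Let trees T₁ and T₂ on Z witness two nontrivial members X₁ and X₂. Build a tree on Z from the root down, keeping a current set M ⊇ S₀. While the root split of T₁|M or of T₂|M has S₀ on one side, use that split and continue on that side.

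When this stops, the two root splits are M₁∘(M−M₁) and M₂∘(M−M₂), with M_i ∩ S₀ = X_i. Use the first, and then the second on both sides. Complete all remaining parts as in T₁.

Every node split is satisfied by T₁ or T₂, so the tree satisfies the constraint. Its subtree on M is (A∘B)∘(C∘D), with empty parts omitted, where A has the leaves M₁ ∩ M₂ and D has the leaves M − (M₁ ∪ M₂). Reassociating proves the claim.

It follows that X ∈ 𝒟 iff X contains, with each x, the least member of 𝒟 containing x. Hence a nonempty proper subset X of S has no outgoing arc in line 3 iff every constraint whose scope Z meets both X and S−X admits (X ∩ Z)∘((S−X) ∩ Z).

If a solution T exists, the root of T|S supplies such a set, so the algorithm never fails. If the algorithm returns a tree, all node splits of its restriction to each scope are admitted, so the tree is a solution.

Finally, go through all ordered pairs (x,y), adding the split-closed constraint x→y whenever the system stays satisfiable. Any solution of the final system is maximal. ∎

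**Lemma 6.** *Let all types be serializable. In case (b), a maximal solution can be found in polynomial time. Otherwise CONSTRAINTS(𝓛) is NP-hard.*

**Proof.** If there is a solution, there is a total one, and total orders are maximal.

For prefix-closed types, repeatedly append any attribute that keeps the sequence, on each scope, a prefix of an allowed total order. If a total solution exists, the current sequence followed by the remaining attributes in the order of that solution is again a solution. So the procedure does not get stuck. The suffix-closed case is symmetric.

For hardness, view the total orders of each type as a relation on tuples of distinct rationals. Ties in a rational solution can be broken arbitrarily, so our problem is the constraint problem of these relations. By [4], it is NP-complete unless the relations are all preserved by a constant operation, or all by one of min, mi, mx, ll and their duals. A constant operation preserves them only if all arities are one, which is a case of (b).

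The operations min, mi and mx order argument pairs with distinct minima by their minima. The operation ll puts pairs with a nonpositive first argument first, ordered by that argument, and orders the other pairs by their second argument.

Represent σ with negative values on a prefix and values above 1 elsewhere, and represent τ with values in (0,1). Each of the four operations then yields the prefix followed by the rest in the order τ. So preservation implies prefix-closure. Likewise, preservation by a dual implies suffix-closure. ∎

**From now on, (a) fails and some type is not serializable.** Lemmas 7–10 show that such a language can simulate arbitrary splits.

A tree T *respects* a tree S on the same leaves if T satisfies every 𝓛-constraint that S satisfies.

Let U₀ be a leaf, and let U_{k+1} = (U_k & U_k) ⊗ (U_k & U_k). The leaves of U_k are the words in {1,2,3,4}^k. Every tree of height at most k is a restriction of U_k: code the children of &-nodes by 1, 2, code the children of ⊗-nodes by 1, 3 in either order, and pad with 1s.

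Moreover, U_k is the only tree with its p-graph. At each node the two sides are forced, being the two components of the comparability graph or of its complement.

**Lemma 7.** *For every j there is an N such that every tree T respecting U_N contains a copy of U_j.*

**Proof.** For a set A of leaves, let ρ(A) be the least k such that U_N|A contains no copy of U_k. The tree U_{a+b} is U_a with every leaf replaced by U_b. So a copy of it in A ∪ B yields U_a in A or U_b in B. Thus ρ(A ∪ B) ≤ ρ(A) + ρ(B).

Let A and B be disjoint, with ρ(A), ρ(B) ≥ 5h and h ≥ 2. Take a lowest node of T below which A or B, say A, has a part with ρ ≥ h. The part of B below this node has ρ < 2h. The other leaves of B fall into three classes, by their relation in Γ(T) to the leaves below the node. One class has ρ ≥ h. So A and B have subsets with ρ ≥ h between which all pairs are related alike in Γ(T).

Apply this to the six pairs among the four top blocks of U_N, and recurse inside the shrunken blocks. For any m and large enough N, we get a copy of U_m in which the relation in Γ(T) between leaves wa… and wb…, for a ≠ b, depends only on w, a and b. Color each word w by the resulting p-graph on {1,2,3,4}.

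If there are c colors and m ≥ k₁+…+k_c, then for some i there is a copy of U_{k_i} all of whose branching words have color i. This follows by induction: decrease k_i by one for the color i of the root, and apply the claim to the four subtrees.

Fix k at least 2j and at least all arities. For large N we obtain a copy of U_k and a p-graph H on {1,2,3,4} such that two leaves are related in Γ(T) as their first differing letters are in H. Embed into this copy, by the coding above, the trees with p-graphs in the types of 𝓛.

- If H is edgeless, every type contains the edgeless graph.
- If H is total with 1→2, every type is serializable.
- If H is total with 2→1, every type contains the reverse of each order required by Definition 4. Applied to total orders, this shows closure under reversal. So again every type is serializable.

All three contradict our assumption. Hence H has both an edge and an incomparable pair. Coding with these two pairs of letters gives an induced copy of Γ(U_j) in Γ(T), and therefore a copy of U_j in T. ∎

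A *context* F is a tree with one distinguished leaf, the *hole*, and F[S] is the result of substituting S for the hole. The leaves of F are its other leaves, which are always taken to be new. A tree *fixes* F if its restriction to the leaves of F is the same as in F.

A *supertree* of S is a tree that restricts to S. Every supertree arises by inserting contexts above nodes of S. Hence two trees that agree on their common leaves have a common supertree, which we call an *amalgam*.

For trees on the same leaves, write S ⇝ S′ if every supertree of S is respected by some supertree of S′. This is a preorder, invariant under renaming. For each S′ such that S ⇝ S′ fails, choose a supertree of S showing this, and let Ŝ be an amalgam of S and all of these. Three properties follow.

- **(W)** If T respects Ŝ, then S ⇝ T|V, where V is the leaf set of S.
- **(R)** If S ⇝ S′, then S|A ⇝ S′|A. To see this, amalgamate a given supertree of S|A with S.
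- **(E)** If S ⇝ S′ and S⁺ is a supertree of S, then S⁺ ⇝ T for some supertree T of S′. To see this, apply the definition to the tree that (W) provides for S⁺.

Write S ≡ S′ if F[S] ⇝ F[S′] for all contexts F. This relation satisfies (R), and it is preserved by substitution into contexts.

**Lemma 8.** *The relations ⇝ and ≡ are symmetric, and ≡ satisfies (E). For every finite leaf set V there is a context G such that, for every tree S on V, if G[S] ⇝ T and T fixes G, then S ≡ T|V.*

**Proof.** Call S *stable* if S ⇝ S′ implies S′ ⇝ S. By finiteness, U_N ⇝ T for some stable T. By (E) and (R), restrictions of stable trees are stable. So by Lemma 7 every U_j is stable, and hence every tree is. This proves symmetry.

Next, there is a context W with at least two leaves such that, whenever W[x] ⇝ T and T fixes W, the leaf x lies in T below the least common ancestor of the leaves of W.

Otherwise, in every tree with at least three leaves, ⇝ could move any leaf to become a child of the root, leaving the rest unchanged. Moving all leaves of U_N in turn would give a tree in which every internal node has a leaf child. Such a tree contains no U₁, contrary to Lemma 7.

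For each pair S ≢ S′ of trees on V, choose a context showing this. Nest all these contexts into one context F, and put G = F[W[·]].

Suppose G[S] ⇝ T and T fixes G. By (R), all of V lies below the least common ancestor of the leaves of W, whereas no leaf of F does. So T restricts to F[T|V], and F[S] ⇝ F[T|V]. By (R) and the choice of F, we have S ≡ T|V.

Finally, let S ≡ S′ and let S⁺ be a supertree of S. Take G for the leaf set of S⁺. By (E), G[S⁺] ⇝ T for some supertree T of G[S′]. This T fixes G, so its restriction to the leaves of S⁺ is as required. ∎

**Lemma 9.** *We have x⊗y ≢ x&y. Moreover, if x&y ≡ y&x, then swapping the children of any node of a tree preserves all 𝓛-constraints.*

**Proof.** Suppose x⊗y ≡ x&y. Call a tree *flat* if it is ≡-equivalent to a tree with only ⊗-nodes. Since (a) fails, some tree is not flat. Let k ≥ 3 be the least number of leaves of such a tree. A k-leaf tree with root ⊗ is flat, by substitution. Therefore:

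(∗) If a k-leaf tree is not flat, and deleting the leaf z leaves only ⊗-nodes, then z is a child of the root.

Take a nonflat k-leaf tree and a leaf y. By (E) and (∗), we may assume that the children of its root are y and a tree Z with only ⊗-nodes. Replace one leaf of Z by a copy of Z on a new leaf set B. Let A be the set of the other k−2 leaves of Z, and call the whole resulting tree T.

The restrictions of T to B+y, and to A+y+z for each z ∈ B, are copies of the nonflat tree. Its restriction to A+y is flat. So T ≡ T′ for some T′ whose restriction to A+y has only ⊗-nodes.

By (∗), no leaf of B lies in T′ below the least common ancestor of A+y. Hence, for a ∈ A, the trees T′|(B+y) and T′|(B+a) differ only in the name of one leaf. By (R), the first is not flat and the second is flat. This contradiction proves the first claim. In particular, ≡ preserves the comparability graph.

Now suppose x&y ≡ y&x. Given trees S₁ and S₂, put P₁ = S₁⊗x and P₂ = S₂⊗y. By (E), P₁&P₂ ≡ T for some T in which y→x.

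The complement of the comparability graph has exactly two components, the leaf sets of P₁ and P₂. So T = T₂&T₁ with T_i on the leaves of P_i. By (R), T_i ≡ P_i, and substitution gives P₁&P₂ ≡ P₂&P₁. Restricting gives S₁&S₂ ≡ S₂&S₁. ∎

**Convention.** If x&y ≡ y&x, we henceforth identify trees that differ by swapping children, and we identify the splits X&Y and Y&X. By Lemma 9, the constraints of 𝓛 remain well defined. The remaining arguments apply with or without this identification.

A *system* is a set of 𝓛-constraints and splits, all to be satisfied by one tree.

**Lemma 10.** *Satisfiability of systems reduces in polynomial time to CONSTRAINTS(𝓛).*

**Proof.** We first replace a split X∘Y by splits between single attributes. Let ⋆ be the other operator, and take new attributes u and v. Require u⋆x for x ∈ X, v⋆y for y ∈ Y, and p∘q for all p ∈ X+u and q ∈ Y+v.

The least common ancestor of all these attributes separates some such p and q, so its label is ∘. It therefore separates neither u from a member of X nor v from a member of Y. Hence X∘Y holds. Conversely, if X∘Y holds at a node, attach u and v by ⋆ just above its two children.

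Now take the context G of Lemma 8 for two leaves, and add its leaves once as new attributes. Replace each split x∘y by all 𝓛-constraints satisfied by Ŝ, where S = G[x∘y], using new attributes for the leaves of Ŝ outside S.

If T solves the old system, amalgamate G[T] with the trees Ŝ one at a time. The result solves the new one.

Conversely, let T solve the new one. We may assume that there was at least one split. By (W), each G[x∘y] is ⇝-related to the corresponding restriction of T. By (R), symmetry and (E), we get T ⇝ T′ for some T′ that fixes G. This T′ satisfies all constraints that T does, and each G[x∘y] is ⇝-related to the corresponding restriction of T′.

Lemma 8 now gives x∘y ≡ T′|{x,y}. By Lemma 9 and the convention, T′ satisfies x∘y. ∎

A *conflict* is a system Φ with two splits α and β, such that Φ+α and Φ+β are satisfiable but Φ+α+β is not. It is *nested* if all attributes of α lie on one side of β. It is *separated* if some split of Φ has the attributes of α on one side and those of β on the other.

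**Lemma 11.** *If some type is not split-closed, there is a nested or a separated conflict.*

**Proof.** Consider a satisfiable system Φ and a tree S whose node splits are consistent with Φ individually but not jointly. Such a pair exists, with Φ a single constraint, because a tree satisfying all node splits of S restricts to S. Choose a pair with S smallest, and let γ be the root split of S.

If Φ+γ+α is unsatisfiable for some other node split α, we have a nested conflict.

Otherwise, by minimality, the node splits of each of the two subtrees are jointly consistent with Φ+γ. Take a minimal set of nonroot node splits that is inconsistent with Φ+γ. It contains a split α from one subtree and a split β from the other. Adding its remaining members to Φ+γ gives a separated conflict. ∎

**Proof of Theorem 2.** Case (a) is immediate. Lemmas 5 and 6 cover the split-closed and the serializable languages. For any other language, Lemmas 10 and 11 apply. Fix a nested or separated conflict, with α = X∘Y and β = X′∘′Y′.

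Here we let an operator symbol also stand for & with its arguments reversed, so that either side of a split may be written first. In the nested case, X ∪ Y ⊆ X′.

We reduce from Monotone 3SAT [5], in which each clause has three positive or three negative literals, not necessarily distinct.

*The system.* For each Boolean variable i, take a disjoint copy Φ_i of Φ. Add attributes e, f and z_i, with the splits

(1) (X_i+e) ⊗ f,  (2) {e,z_i} ∘ Y_i.

For each positive clause on variables i₁, i₂, i₃, add new attributes y₁, y₂, y₃ and the splits

(3) e & y₁,  y₂ & y₁,  y₂ & y₃,  f & y₃,

(4) y_h ⊗ z_{i_h} for h = 1, 2, 3.

Add the same construction for the negative clauses, with new attributes and with β in place of α.

*From a tree to an assignment.* By (1), the least common ancestor w of e and f is a ⊗-node, and every X_i lies below it.

Consider a positive clause. By (3), the sequence e, y₁, y₂, y₃, f is a path in the comparability graph, so it cannot stay below w. The first y_h not below w is comparable with one leaf below w, and hence with all of them. By (4), z_i is not below w for i = i_h.

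So every node above both e and z_i is also above X_i. By (2), the tree satisfies α_i.

Likewise, each negative clause has a variable i for which β_i holds, and then α_i fails. Setting i true iff α_i holds satisfies the formula.

*From an assignment to a tree.* In each positive clause, choose h with i_h true. Put y_h in a set Up if h = 2, and in a set Down otherwise. Assign the earlier y's of the clause to e and the later ones to f.

Let E₁ and E₂ be the sets of y₁'s and y₂'s assigned to e. Let F₂ and F₃ be the sets of y₂'s and y₃'s assigned to f. Let Z₁ and Z₀ be the sets of z_i for true and for false i. Define a context D by

K_e = (e ⊗ E₂) & E₁,  K_f = (f ⊗ F₂) & F₃,

D[·] = (Up & (((K_e ⊗ Z₀) ∘ [·]) ⊗ K_f) & Down) ⊗ Z₁.

Here a set stands for any tree on it, and empty sets are omitted. This context satisfies (3) and (4). It also gives (1) and (2), provided that:

- the hole contains X_i for every i, and Y_i for every false i;
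- for every true i, some ∘-node has D on its first side and Y_i on its second.

Define D′ likewise for the negative clauses, exchanging true and false. Let T₁ solve Φ+α, and let T₂ solve Φ+β. We build a tree that restricts to T₁ on each true copy and to T₂ on each false copy.

*Nested case.* Write T₁ = C₁[S₁], where S₁ is the subtree on the X-side of the node at which α holds. Write T₂ = C₂[S₂] likewise for X′ and β. Then S₂ contains X ∪ Y.

Let **S** be the ⊗-combination of the copies of S₁ for true variables and of S₂ for false ones. Let **C₁** nest the copies of C₁ for true variables, and let **C₂** nest the copies of C₂ for false ones. Take

**C₂**[D′[**C₁**[D[**S**]]]].

Each copy of C₁ supplies the ∘-node required above D. The hole of D′ contains all true copies entirely, and it contains X′_i for each false i. Each copy of C₂ supplies the ∘′-node required above D′.

*Separated case.* Let ⋆ be the operator of the separating split. Write

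T₁ = C₁[A₁[S₁] ⋆ S₁′],  T₂ = C₂[S₂ ⋆ A₂[S₂′]].

Here S₁ is the subtree on the X-side of α, and S₂′ is the subtree on the X′-side of β. The subtree S₂ contains X ∪ Y, and S₁′ contains X′ ∪ Y′.

Form **S** as before, and form **S′** in the same way from S₁′ and S₂′. Let **A₁**, **A₂** and **C** nest the corresponding copies of the contexts. Take

**C**[**A₁**[D[**S**]] ⋆ **A₂**[D′[**S′**]]].

The holes contain the required attributes. The copies of A₁ and A₂ supply the required nodes above D and D′.

In both cases the tree satisfies every Φ_i and all added splits. So the system is satisfiable iff the formula is. By Lemma 10, CONSTRAINTS(𝓛) is NP-hard. ∎
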